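# Weakest Hyper Pre as a Least Fixed Point: Backward Loop Rules for Quantitative Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakest hyper pre calculus of Zhang, Zilberstein, Kaminski, and Silva anticipates the value of any *hyperquantity*, that is, any function of the final set or distribution of states. Its general loop rule calls the strongest post, and a backward rule is given only for linear hyperquantities. We prove their characterization theorem for a calculus whose loop rule consists of least fixed points of the body's backward transformer. The theorem holds for all hyperquantities, over total continuous semirings and the probabilistic semiring, and it extends to unbounded demonic choice.

In general the rule takes an infimum of many fixed points. For countably based semirings we determine how many are needed. Countably many suffice exactly when the hyperquantity is lower semianalytic. One suffices exactly when it also satisfies a weak semicontinuity condition. Necessity is proved for hyperquantities that ignore some variable, and for arbitrary monotone equations in one real-valued unknown that are chosen independently of the loop body. In particular, every Borel hyperproperty has an exact rule with one least fixed point, and variance has none.

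## 1 Introduction

Dijkstra's [1976] weakest preconditions describe a loop by a fixed point built from the transformer of its body. This is why reasoning with invariants is sound and complete. The same pattern works for expected values [McIver and Morgan 2005] and for semiring weights [Batz et al. 2022].

*Hyperproperties* [Clarkson and Schneider 2010] constrain many executions at once, and they have been harder to fit into this pattern. The fixed-point semantics of Naumann and Ngo [2019] is proved exact for subset-closed hyperproperties of deterministic programs. The general loop rules of Hyper Hoare Logic [Dardinier and Müller 2024] and Outcome Logic [Zilberstein 2024] describe each iteration separately and then take an infinite sum.

Zhang, Zilberstein, Kaminski, and Silva [2024], henceforth ZZKS, introduced a transformer $\mathsf{whp}$ on hyperquantities. Their main theorem (Theorem 4.12) says that it anticipates the strongest post:
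$$\mathsf{whp}[C](F)(\mu)=F(\mathsf{sp}[C](\mu)).\tag{1}$$
For loops, however, (1) is the definition: the rule computes $\mathsf{sp}$ and passes the result to $F$. ZZKS show that this gives *a* solution of the loop equation (Proposition 4.10). They observe that the natural iterates need not form a chain, and suggest that restricted hyperquantities may have simpler rules (Remark 4.11). They obtain such rules for linear hyperquantities (Theorem 6.6). They also note that their calculus cannot express demonic weakest pre (Section 5.5).

In this paper, we prove (1) for a calculus that treats loops by least fixed points in the pointwise order, with no forward computation of the loop (Theorem 4.4). The theorem covers every hyperquantity and every semiring that ZZKS instantiate. It also covers a larger language, with unbounded demonic choice, in which a program has no single strongest post (Section 3).

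The loop rule takes an infimum over a family of fixed points, and it is most informative when that family is small. Our central result determines, over countably based semirings, exactly when the family can be a singleton and when it can be countable (Theorem 5.2). Its lower bounds assume one spare variable and apply to a format much broader than our rule. As consequences, we obtain a single-fixed-point rule for all Borel hyperproperties and a complete variant rule for analytic ones (Section 6). The calculus also recovers demonic weakest pre for probabilistic programs (Section 5.4). Section 7 applies the results to noninterference and variance.

## 2 Overview: Strategies for Reasoning about Loops

### 2.1 Suprema of Partial Outputs

Let $\nu_n$ be the part of the output that leaves a loop after at most $n$ executions of its body. The $\nu_n$ form an ascending chain, and we want to anticipate $F(\sup_n\nu_n)$.

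A first attempt is the least solution of
$$x_n=\max\{F(\nu_n),\,x_{n+1}\}.$$
It gives $x_0=\sup_nF(\nu_n)$, which is correct for Scott-continuous $F$. Monotonicity of $F$ is not enough.

**Example 2.1 (Infinitely many outcomes).** Run $(x:=x+1)^\star$ from $x=0$. The set of final states is infinite, but each $\nu_n$ is finite. Evaluating "the set is infinite" on partial outputs always gives the wrong answer. △

### 2.2 Descending through Checkpoints

Instead, we let each partial output $\nu$ offer a set $M(\nu)$ of rational *checkpoints*. We then ask for a strictly decreasing sequence $q_n\in M(\nu_n)$.

**Example 2.2 (Tending to infinity).** For $k,d\in\mathbb N$ put $w(k,d)=2^{-k}(1-2^{-d-1})$, which lies in $[2^{-k-1},2^{-k})$. Given a function $r$ with values in $\mathbb N\cup\{\infty\}$, let
$$M_r(\nu)=\{w(k,d): k\le r(\nu),\ d\in\mathbb N\}.$$
A strictly decreasing sequence can keep $k$ fixed only finitely long, so its existence forces $r(\nu_n)\to\infty$. Conversely, suppose $r(\nu_n)\to\infty$. Choose $0=n_0<n_1<\cdots$ with $r(\nu_n)\ge k$ for $n\ge n_k$, and put $q_n=w(k,n_{k+1}-n)$ for $n_k\le n<n_{k+1}$. Taking $r$ to be cardinality handles Example 2.1. △

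The infimum of the possible starting points $q_0$ is the value $x_0$ in the least solution of
$$x_n=\inf\{q\in M(\nu_n):q>x_{n+1}\}.$$
The right-hand side is monotone in $x_{n+1}$ however $M$ behaves. Hence the fixed point exists even for hyperproperties that are neither monotone nor continuous.

## 3 Syntax and Semantics

### 3.1 Weights, Quantities, and Hyperquantities

Weights come from a naturally ordered, complete, Scott-continuous semiring $\langle U,\oplus,\odot,\mathbb 0,\mathbb 1\rangle$. Infinite sums are suprema of finite partial sums. **Throughout, the semiring is either total or is $\mathsf{Prob}=\langle[0,1],+,\cdot,0,1\rangle$**, the only partial instance used by ZZKS.

The states are $\Sigma=\mathbb N^{\mathsf{Vars}}$, with $\mathsf{Vars}$ finite. The set $\mathbb A$ of *quantities* consists of the functions $\Sigma\to U$, ordered pointwise. For $\mathsf{Prob}$ we keep only those of mass $|\mu|\le1$. We write $\mathbf 1_\sigma$ for the unit weight at $\sigma$. A *chain* is an ascending sequence $\bar\nu=(\nu_n)_{n\in\mathbb N}$ in $\mathbb A$.

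A *hyperquantity* is a function $F:\mathbb A\to[0,\infty]$. A *hyperproperty* is a set $Q\subseteq\mathbb A$. Its bracket $[Q]$ is $\infty$ on $Q$ and $0$ elsewhere. We put $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

### 3.2 Weighted Programs with Demonic Choice

Programs are given by
$$C::= x:=e \;\mid\; x:=\mathtt{nondet}() \;\mid\; \odot e \;\mid\; C;C \;\mid\; \{C\}\,\Box\,\{C\} \;\mid\; C^{\langle e,e'\rangle} \;\mid\; x:=\mathtt{pick}().$$
The programs without $\mathtt{pick}$ form the language $\mathsf{wReg}$ of ZZKS. As there, weight expressions are arbitrary functions $\Sigma\to U$. The loop $C^{\langle e,e'\rangle}$ continues with weight $e$ and exits with weight $e'$. Thus $\mathtt{while}(\varphi)\{C\}=C^{\langle[\varphi],[\neg\varphi]\rangle}$ and $C^\star=C^{\langle\mathbb 1,\mathbb 1\rangle}$, where $[\varphi]$ is the $\mathbb 0/\mathbb 1$-valued indicator of the state predicate $\varphi$.

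For $\mathsf{Prob}$ we keep the restrictions of ZZKS. There is no $\mathtt{nondet}$, loops satisfy $e+e'\le1$, and choices have the form $\{\odot e_1;C_1\}\,\Box\,\{\odot e_2;C_2\}$ with $e_1+e_2\le1$.

Let $\mu[x\leftarrow e](\tau)=\bigoplus_{\sigma:\,\sigma[x/\sigma(e)]=\tau}\mu(\sigma)$. The *outcomes* of a program on $\mu$ are defined as follows, and we write $\mu\Rightarrow_C\nu$ if $\nu$ is one of them.

**Atomic statements.** The statements $x:=e$, $x:=\mathtt{nondet}()$ and $\odot e$ have the single outcomes $\mu[x\leftarrow e]$, $\bigoplus_{\alpha\in\mathbb N}\mu[x\leftarrow\alpha]$ and $\mu\odot e$.

**Demonic assignment.** For each splitting $\mu=\bigoplus_{\alpha\in\mathbb N}\mu_\alpha$, the statement $x:=\mathtt{pick}()$ has the outcome $\bigoplus_\alpha\mu_\alpha[x\leftarrow\alpha]$. For $\mathsf{Prob}$, this is a state-dependent randomized choice of $\alpha$. Binary demonic choice is obtained by picking a fresh variable and branching on it.

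**Sequencing and choice.** Sequencing composes the relations. The outcomes of $\{C_1\}\Box\{C_2\}$ are the sums $\nu_1\oplus\nu_2$ with $\mu\Rightarrow_{C_i}\nu_i$.

**Iteration.** A *run* of $C^{\langle e,e'\rangle}$ from $\mu$ is a sequence with $\mu_0=\mu$ and $\mu_n\odot e\Rightarrow_C\mu_{n+1}$. Its *exit chain* is $\nu_n=\bigoplus_{i\le n}\mu_i\odot e'$, and its outcome is $\sup_n\nu_n$.

By structural induction, every program has an outcome on every input, and probabilistic programs never increase mass. In particular, all the sums above are defined.

For $C\in\mathsf{wReg}$, ZZKS (Theorem 4.2) show that $\mathsf{sp}[C](\mu)$ is the product of the vector $\mu$ with the matrix $[\![C]\!]$ of path weights. Hence $\mathsf{sp}[C]$ is additive and Scott-continuous.

**Lemma 3.1 (Conservativity).** *For $C\in\mathsf{wReg}$, the only outcome of $C$ on $\mu$ is $\mathsf{sp}[C](\mu)$.*

Proofs are in the appendices.

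## 4 Weakest Hyper Pre by Least Fixed Points

### 4.1 Presentations of Hyperquantities

**Definition 4.1 (Checkpoints and presentations).** A *checkpoint map* $M$ assigns to each $\nu\in\mathbb A$ a set $M(\nu)\subseteq\mathbb Q\cap(0,1)$. A *descent* along a chain $\bar\nu$ is a sequence $q_0>q_1>\cdots$ with $q_n\in M(\nu_n)$. Let $\mathrm{val}_M(\bar\nu)$ be the infimum of $q_0$ over all descents.

A *presentation* of $F$ is a family $(M_i,o_i)_{i\in J}$ of checkpoint maps and infimum-preserving *read-outs* $o_i:[0,\infty]\to[0,\infty]$ such that, for every chain $\bar\nu$,
$$F(\sup\bar\nu)=\inf_{i\in J}o_i(\mathrm{val}_{M_i}(\bar\nu)).$$
We say that $M$ *recognizes* a hyperproperty $Q$ if a chain has a descent exactly when its supremum lies in $Q$. △

A presentation mentions no program. It is chosen once for $F$ and serves for all loops.

**Lemma 4.2 (Existence).** *Every hyperquantity has a presentation.*

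The general construction has one member for each chain, so it amounts to guessing the exit chain and checking the guess. Section 5 shows when the guess can be removed.

### 4.2 The Calculus

A *configuration* is a pair $(\mu,\nu)$ of quantities, with $|\mu|+|\nu|\le1$ in the case of $\mathsf{Prob}$. Here $\mu$ is at the loop head and $\nu$ has already exited. Let $X$ map configurations to $[0,\infty]$. For a loop $C^{\langle e,e'\rangle}$ define
$$\bigcirc X(\mu,\nu)=\mathsf{whp}[C]\big(\lambda\mu'.\,X(\mu',\ \nu\oplus\mu\odot e')\big)(\mu\odot e),$$
$$\Phi_M(X)(\mu,\nu)=\inf\{q\in M(\nu\oplus\mu\odot e') : q>\bigcirc X(\mu,\nu)\}.$$
For $\mathsf{Prob}$, an expression whose arguments exceed the mass bound is given the value $\infty$. This never happens on actual outcomes.

**Definition 4.3 (Weakest hyper pre).** The transformer $\mathsf{whp}$ is defined inductively by Table 1. In the last row, $(M_i,o_i)_{i\in J}$ is any presentation of $F$, and $\mathrm{lfp}$ refers to the pointwise order. △

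| $C$ | $\mathsf{whp}[C](F)(\mu)$ |
|---|---|
| $x:=e$ | $F(\mu[x\leftarrow e])$ |
| $x:=\mathtt{nondet}()$ | $F(\bigoplus_\alpha\mu[x\leftarrow\alpha])$ |
| $\odot e$ | $F(\mu\odot e)$ |
| $x:=\mathtt{pick}()$ | $\inf\{F(\bigoplus_\alpha\mu_\alpha[x\leftarrow\alpha]):\mu=\bigoplus_\alpha\mu_\alpha\}$ |
| $C_1;C_2$ | $\mathsf{whp}[C_1](\mathsf{whp}[C_2](F))(\mu)$ |
| $\{C_1\}\Box\{C_2\}$ | $\mathsf{whp}[C_1]\big(\lambda\nu_1.\,\mathsf{whp}[C_2](\lambda\nu_2.\,F(\nu_1\oplus\nu_2))(\mu)\big)(\mu)$ |
| $C^{\langle e,e'\rangle}$ | $\inf_{i\in J}\ o_i\big((\mathrm{lfp}\,\Phi_{M_i})(\mu,\mathbb 0)\big)$ |

*Table 1. Rules for weakest hyper pre.*

The first three rules and the sequencing rule are those of ZZKS.

**Choice.** The rule is in continuation-passing style. It avoids the sum over all pairs of quantities in the original rule.

**Iteration.** The body enters only through $\mathsf{whp}[C]$, in the operator $\bigcirc$. The map $\Phi_M$ is monotone, so its least fixed point exists by the Knaster–Tarski theorem. It need not be continuous.

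**Theorem 4.4 (Characterization of $\mathsf{whp}$).** *The transformer is well defined and independent of the presentations chosen. For every program $C$, hyperquantity $F$ and quantity $\mu$,*
$$\mathsf{whp}[C](F)(\mu)=\inf\{F(\nu):\mu\Rightarrow_C\nu\}.$$
*In particular, (1) holds for all $C\in\mathsf{wReg}$.*

## 5 Expressivity

In Sections 5.1–5.3 the semiring is *countably based*: its natural order is a continuous dcpo with a countable basis. This includes the Boolean, probabilistic, tropical, max–min and formal-language semirings of ZZKS. The Scott-open sets then make $\mathbb A$ a standard Borel space (Appendix B.1).

A set is *analytic* if it is the image of a standard Borel space under a Borel map. It is *coanalytic* if its complement is analytic. Borel sets are both.

### 5.1 A General Format for Loop Rules

To show that checkpoints lose nothing, we compare them with arbitrary monotone equations.

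**Definition 5.1 (Fixed-point terms).** A *term* consists of functions $h_{e,e'}(\mu,\nu,x)$ and $o(x)$, with values in $[0,\infty]$, that are monotone in $x\in[0,\infty]$. Its value on a loop $C^{\langle e,e'\rangle}$ and an input $\mu_0$ is
$$o\Big(\big(\mathrm{lfp}\,X.\ \lambda(\mu,\nu).\ h_{e,e'}(\mu,\nu,\bigcirc X(\mu,\nu))\big)(\mu_0,\mathbb 0)\Big).$$
A family of terms is *exact for $F$* if the infimum of its values is $F(\mathsf{sp}[L](\mu_0))$ for every loop $L\in\mathsf{wReg}$ and every $\mu_0$. △

The function $h$ may depend in any way on $F$, the guards and the configuration. No continuity, measurability or computability is required. It sees the body only through $\bigcirc$, whose own fixed points we do not count.

Each member of a presentation gives a term, and so does the attempt in Section 2.1. For expected values, the linear rule of ZZKS corresponds to $h=F(\mu\odot e')+x$.

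### 5.2 How Many Fixed Points Are Needed

Two conditions on $F$ decide the answer.

* **(A)** The set $\{\nu:F(\nu)<c\}$ is analytic for every real $c$. Such an $F$ is called *lower semianalytic*.
* **(D)** If $\pi_j\to\pi$ in the Scott topology and $F(\pi_0)>F(\pi_1)>\cdots$, then $F(\pi)\le\inf_jF(\pi_j)$.

Every Borel hyperquantity satisfies (A). Condition (D) holds if $F$ is Scott-continuous. It holds vacuously if the range of $F$ is well-ordered, for example finite.

We say that $F$ *ignores* the variable $t$ if $F(\nu)=F(\nu[t\leftarrow0])$ for all $\nu$.

**Theorem 5.2 (Classification of loop rules).** *Let the semiring be countably based, and let $F$ ignore some variable.*

1. *The following are equivalent:*
   * *(a) $F$ has a presentation with one member;*
   * *(b) some finite family of terms is exact for $F$;*
   * *(c) $F$ satisfies (A) and (D).*
2. *The following are equivalent:*
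   * *(a) $F$ has a countable presentation;*
   * *(b) some countable family of terms is exact for $F$;*
   * *(c) $F$ satisfies (A).*

*In both parts, (c) ⇒ (a) ⇒ (b) holds without the ignored variable.*

So checkpoints are a normal form. Any finite exact family can be replaced by one checkpoint map. By Theorem 4.4, that map is then also exact for loops with demonic choice.

**Corollary 5.3 (Hyperproperties).** *Over a countably based semiring, $[Q]$ has a one-member presentation for every coanalytic $Q$. If $[Q]$ ignores some variable, then a single term is exact for $[Q]$ only if $Q$ is coanalytic. In that case, $Q$ and its complement both have such a term exactly when $Q$ is Borel.*

Over the Boolean semiring, hyperproperties written with quantifiers over states and integers are Borel. One fixed point therefore suffices for them, whatever the number of quantifier alternations.

### 5.3 Other Ways of Combining Fixed Points

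Theorem 5.2 combines terms by an infimum, so that one invariant for one term proves an upper bound. Arbitrary monotone combinations give a different count.

**Theorem 5.4 (Two fixed points).** *Over a countably based semiring, there are two terms with the following property. For every hyperquantity $F$ there is a monotone $o_F:[0,\infty]^2\to[0,\infty]$ that maps their values to $F(\mathsf{sp}[L](\mu))$, for all loops $L\in\mathsf{wReg}$ and all $\mu$.*

Thus every hyperquantity has a loop rule on $\mathsf{wReg}$ that uses neither $\mathsf{sp}$ nor an infimum over guesses. For $F$ ignoring a variable, the least number of terms that a monotone read-out needs is one if (A) and (D) hold, and two otherwise. The two terms encode the output in a real number, which $o_F$ decodes. The theorem therefore settles the count, but we do not propose it as a proof method.

### 5.4 Expressing Demonic Weakest Pre

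Consider $\mathsf{Prob}$, and let $\mathbb E[f](\mu)=\sum_\sigma\mu(\sigma)f(\sigma)$ for $f:\Sigma\to[0,\infty]$. The demonic weakest preexpectation $\mathsf{dwp}$ [McIver and Morgan 2005] treats assignment by substitution, weighting by multiplication, sequencing by composition, and the weighted choice $\Box$ by addition. Its remaining rules are
$$\mathsf{dwp}[x:=\mathtt{pick}()](f)=\inf_\alpha f[x/\alpha],\qquad \mathsf{dwp}[C^{\langle e,e'\rangle}](f)=\mathrm{lfp}\,Y.\ e'f+e\cdot\mathsf{dwp}[C](Y).$$

**Theorem 5.5 (Subsumption of demonic weakest pre).** *Over $\mathsf{Prob}$, every program satisfies $\mathsf{whp}[C](\mathbb E[f])=\mathbb E[\mathsf{dwp}[C](f)]$.*

Evaluating at $\mathbf 1_\sigma$ recovers $\mathsf{dwp}[C](f)(\sigma)$. For example, a demonic choice between diverging and skipping has guaranteed termination probability $0$. This relies on the new statement $\mathtt{pick}$, and the meaning of $\Box$ is unchanged.

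## 6 Properties

### 6.1 Invariants

A least fixed point is also the least prefixed point. Theorem 4.4 therefore gives a complete induction principle.

**Corollary 6.1 (Induction).** *Let $(M_i,o_i)_{i\in J}$ present $F$, and let $L$ be a loop. Then $\mathsf{whp}[L](F)(\mu)<c$ if and only if there are $i\in J$ and $I$ with $\Phi_{M_i}(I)\le I$ and $o_i(I(\mu,\mathbb 0))<c$.*

### 6.2 A Variant Rule for Hyperproperties

For while loops, the guard separates the active part of a quantity from the exited part. The principle can then be stated with ordinary triples. Write $\models\{P\}\,C\,\{Q\}$ if $\mathsf{sp}[C]$ maps $P$ into $Q$.

**Theorem 6.2 (Soundness and completeness of variants).** *Let $M$ recognize $Q$, let $C\in\mathsf{wReg}$, and put $C'=\mathtt{if}(\varphi)\{C\}\,\mathtt{else}\,\{\mathtt{skip}\}$. Then $\models\{P\}\,\mathtt{while}(\varphi)\{C\}\,\{Q\}$ if and only if there are hyperproperties $I_q$, for $q\in\mathbb Q\cap(0,1)$, such that*

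1. $P\subseteq\bigcup_qI_q$;
2. $q\in M(\mu\odot[\neg\varphi])$ *for all* $\mu\in I_q$;
3. $\models\{I_q\}\ C'\ \{\bigcup_{q'<q}I_{q'}\}$ *for all* $q$.

*Over a countably based semiring, every analytic $Q$ is recognized by some $M$ for which the $I_q$ can be chosen analytic.*

By the last clause, the triples in the premises again have analytic postconditions. The rule does not assume that the loop terminates.

## 7 Case Studies

### 7.1 Generalized Noninterference

Consider sets of states with a secret variable $hi$ and a public variable $lo$. Call $(a,b)$ a *defect* of a set if $a$ occurs as a value of $hi$ and $b$ as a value of $lo$, but no state has both. The postcondition used by ZZKS for generalized noninterference (GNI) says that there is no defect.

Let $r(\nu)$ be the least value of $\max(a,b)$ over the defects of $\nu$, or $\infty$ if there is none. Along a chain, each pair eventually has the status it has in the supremum. So the supremum satisfies GNI exactly when $r(\nu_n)\to\infty$. By Example 2.2, $M_r$ recognizes GNI.

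Now start from all states with $z=hi$ and $lo=0$, and run
$$\big(\mathtt{if}(z>0)\{z:=z-1\}\ \mathtt{else}\ \{lo:=lo+1\}\big)^\star .$$
The pair $(a,b)$ occurs in $\nu_n$ exactly when $b\le\max(n-a,0)$. For $n\ge1$, the pair $(n,1)$ is a defect, so none of these partial outputs satisfies GNI.

However, every defect has $a+b>n$, which gives $r(\nu_n)>n/2$. Hence
$$w(0,1)>w(0,0)>w(1,1)>w(1,0)>\cdots$$
is a descent, and the final set satisfies GNI.

### 7.2 Variance

Over $\mathsf{Prob}$, with at least two variables, let $F=\mathbb E[x^2]-\mathbb E[x]^2$. Put $F=\infty$ when the second moment is infinite. This hyperquantity is Borel, so it has a countable presentation. Theorem 4.4 then gives the infimum of the variance over all demonic choices.

Condition (D) fails. Take a state $\sigma$ with $\sigma(x)=1$, and put
$$\pi=\tfrac12\mathbf 1_\sigma,\qquad \pi_j=(1-2^{-j-2})\mathbf 1_\sigma .$$
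Scott-open sets are upward closed, so $\pi_j\to\pi$. The values $F(\pi_j)$ decrease strictly to $0$, whereas $F(\pi)=\frac14$.

By Theorem 5.2, no finite family of terms is exact for variance. This is consistent with the calculation in ZZKS, which combines two fixed points by subtraction.

## 8 Related Work

**Fixed points for hyperproperties.** The closest work is ZZKS. We take from it the language $\mathsf{wReg}$, hyperquantities and the target identity (1). Assaf et al. [2017] give a hypercollecting semantics that overapproximates loops. Naumann and Ngo [2019] ask whether subset closure is necessary for an exact compositional fixed-point semantics. Their transformers run forward. Theorem 4.4 shows that no such restriction is needed backward, once configurations and read-outs are allowed. Cousot and Wang [2025] give a complete calculus that requires an exact description of the program semantics, and simpler rules for particular classes of hyperproperties. We know of no earlier classification like Theorem 5.2.

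**Program logics and demonic choice.** Relational Hyper Hoare Logic [Dardinier et al. 2026] is relatively complete for syntactic assertions with arbitrary quantifier alternation, and derives weakest preconditions of loop-free programs mechanically. Our results are semantic and make no claim about an assertion language. Total Outcome Logic [Li et al. 2024] adds nontermination to Outcome Logic, and Demonic Outcome Logic [Zilberstein et al. 2025] combines probabilistic and demonic choice. Verscht et al. [2026] give a fixed-point transformer for Pareto fronts of finitely many expectations. Our runs follow the weak derivations of Deng et al. [2009]. The proof of Theorem 5.5 is the usual argument for least solutions of Bellman equations; see Batz et al. [2024].

**Progress measures and descriptive set theory.** The link between inductive definitions and coanalytic sets is classical; see Kechris [1995], and Kozen and Mota for an automata-theoretic account. Vardi [1991] and Klarlund [1992, 1994] connected verification to descriptive set theory. Klarlund used Kleene–Brouwer orderings as progress measures, and Lemma B.1 adapts that idea to exit chains. Our additions are the real-valued construction, the necessity results, and the resulting calculus. Kozachinskiy [2020] studies payoffs given by monotone one-step equations in the continuous case. Condition (D) is the variant, for strictly decreasing values, of lower semicontinuity from above [Kirk and Saliga 2001; Chen et al. 2002].

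## 9 Conclusion

Over total continuous semirings and $\mathsf{Prob}$, weakest hyper pre can be defined by backward least fixed points, for all hyperquantities and with unbounded demonic choice. Over countably based semirings, and given a spare variable, conditions (A) and (D) determine whether the infimum in the loop rule needs one, countably many, or uncountably many terms. Borel hyperproperties need only one. We have not addressed how to find checkpoint maps and invariants automatically.

## References

* S. Abramsky and A. Jung. 1994. Domain theory. In *Handbook of Logic in Computer Science*, vol. 3.
* M. Assaf, D. A. Naumann, J. Signoles, É. Totel, and F. Tronel. 2017. Hypercollecting semantics and its application to static analysis of information flow. POPL.
* K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, and T. Winkler. 2022. Weighted programming. OOPSLA.
* K. Batz, B. L. Kaminski, C. Matheja, and T. Winkler. 2024. J-P: MDP. FP. PP. arXiv:2411.16564.
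* Y. Chen, Y. J. Cho, and L. Yang. 2002. Note on the results with lower semi-continuity. *Bull. Korean Math. Soc.* 39.
* M. R. Clarkson and F. B. Schneider. 2010. Hyperproperties. *J. Comput. Secur.* 18.
* P. Cousot and J. Wang. 2025. Calculational design of hyperlogics by abstract interpretation. POPL.
* T. Dardinier, M. Martinček, and P. Müller. 2026. Hyper Hoare Logic, relationally. arXiv:2612.08364.
* T. Dardinier and P. Müller. 2024. Hyper Hoare Logic: (dis-)proving program hyperproperties. PLDI.
* Y. Deng, R. van Glabbeek, M. Hennessy, and C. Morgan. 2009. Testing finitary probabilistic processes. CONCUR.
* E. W. Dijkstra. 1976. *A Discipline of Programming*. Prentice-Hall.
* A. S. Kechris. 1995. *Classical Descriptive Set Theory*. Springer.
* W. A. Kirk and L. M. Saliga. 2001. The Brézis–Browder order principle and extensions of Caristi's theorem. *Nonlinear Anal.* 47.
* N. Klarlund. 1992. Liminf progress measures. MFPS 1991, LNCS 598.
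* N. Klarlund. 1994. The limit view of infinite computations. CONCUR.
* A. Kozachinskiy. 2020. Continuous positional payoffs. arXiv:2012.09047.
* D. Kozen and F. Mota. Borel coalgebra and non-wellfounded logic. Manuscript, Cornell University.
* J. Li, N. Zilberstein, and A. Silva. 2024. Total Outcome Logic. arXiv:2411.00197.
* A. McIver and C. Morgan. 2005. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer.
* D. A. Naumann and M. Ngo. 2019. Whither specifications as programs. arXiv:1906.03557.
* M. Y. Vardi. 1991. Verification of concurrent programs: the automata-theoretic framework. *Ann. Pure Appl. Logic* 51.
* L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, and J.-P. Katoen. 2026. Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268.
* L. Zhang, N. Zilberstein, B. L. Kaminski, and A. Silva. 2024. Quantitative weakest hyper pre: unifying correctness and incorrectness hyperproperties via predicate transformers. OOPSLA. Numbering follows the arXiv version of April 2024.
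* N. Zilberstein. 2024. Outcome Logic: a unified approach to the metatheory of program logics with branching effects. arXiv:2401.04594.
* N. Zilberstein, D. Kozen, A. Silva, and J. Tassarotti. 2025. A demonic outcome logic for randomized nondeterminism. POPL.

## A Proofs of Sections 3 and 4

### A.1 Proof of Lemma 3.1

We use induction on $C$. The atomic, sequencing and choice clauses are the rules defining $\mathsf{sp}$.

For a loop $L=C^{\langle e,e'\rangle}$, the induction hypothesis gives a unique run, with $\mu_{n+1}=(\mu_n\odot e)[\![C]\!]$. The matrix $[\![L]\!]$ is the supremum of the iterates
$$K_0=\mathbb 0,\qquad K_{n+1}=\mathrm{diag}(e')\oplus\mathrm{diag}(e)\,[\![C]\!]\,K_n .$$
Thus $\mu_iK_{n+1}=\mu_i\odot e'\oplus\mu_{i+1}K_n$. Unfolding gives $\mu_0K_{n+1}=\nu_n$. By continuity, $\mathsf{sp}[L](\mu_0)=\sup_n\nu_n$. ∎

### A.2 Proof of Lemma 4.2

For $c\in[0,\infty]$, let $o^c(x)=c$ for $x<\infty$ and $o^c(\infty)=\infty$. This map preserves infima. For each chain $\bar\pi$, take the read-out $o^{F(\sup\bar\pi)}$ and the map
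$$M_{\bar\pi}(\nu)=\{1/(k+2):\pi_k\le\nu\le\sup\bar\pi\}.$$
A descent along $\bar\nu$ gives $k_0<k_1<\cdots$ with $\pi_{k_n}\le\nu_n\le\sup\bar\pi$, so $\sup\bar\nu=\sup\bar\pi$. Each member therefore contributes either $F(\sup\bar\nu)$ or $\infty$. The member $\bar\pi=\bar\nu$ has the descent given by $k_n=n$. ∎

### A.3 Proof of Theorem 4.4

We use induction on $C$, for all $F$ at once. The atomic cases and $\mathtt{pick}$ restate the semantics. For sequencing and choice, the induction hypothesis gives two nested infima, which together range over the outcomes of the compound program.

For a loop and a configuration $s=(\mu,\nu)$, put $\mathrm{out}(s)=\nu\oplus\mu\odot e'$. Write $s\to(\mu',\mathrm{out}(s))$ whenever $\mu\odot e\Rightarrow_C\mu'$. The target is again a configuration. By the induction hypothesis,
$$\bigcirc X(s)=\inf\{X(s'):s\to s'\}.$$
Hence $\Phi_M$ is monotone, and for every $c\in[0,\infty]$,
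$$\Phi_M(X)(s)<c\iff \exists q\in M(\mathrm{out}(s))\ \exists s'.\quad s\to s'\ \text{ and }\ X(s')<q<c.\tag{2}$$

Let $V(s)$ be the infimum of $q_0$ over all paths $s=s_0\to s_1\to\cdots$ and all sequences $q_0>q_1>\cdots$ with $q_n\in M(\mathrm{out}(s_n))$. Splitting off the first step and using (2) shows that $V(s)<c$ if and only if $\Phi_M(V)(s)<c$. So $V$ is a fixed point.

Now suppose that $\Phi_M(I)\le I$ and $I(s_0)<c$. By (2), there are $q_0\in M(\mathrm{out}(s_0))$ and $s_0\to s_1$ with $I(s_1)<q_0<c$. Repeat this with $(s_1,q_0)$ in place of $(s_0,c)$, and so on. The resulting path and sequence show that $V(s_0)<c$. Therefore $V\le I$, and $V=\mathrm{lfp}\,\Phi_M$.

Paths from $(\mu,\mathbb 0)$ correspond to runs from $\mu$, and $(\mathrm{out}(s_n))_n$ is the exit chain. Since read-outs preserve infima,
$$\inf_io_i\big((\mathrm{lfp}\,\Phi_{M_i})(\mu,\mathbb 0)\big)=\inf_{\text{runs}}\ \inf_io_i(\mathrm{val}_{M_i}(\bar\nu))=\inf_{\text{runs}}F(\sup\bar\nu).$$
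The right-hand side does not depend on the presentation. The last claim of the theorem follows from Lemma 3.1. ∎

## B Proofs of Section 5

### B.1 Preliminaries

A countable product of pointed, countably based continuous dcpos is again one, and so is a nonempty Scott-closed subset. Hence $\mathbb A$ has a countable basis $B=\{\beta_0,\beta_1,\dots\}$, which contains $\mathbb 0$. Let $\ll$ be the way-below relation and put $O_i=\{\nu:\beta_i\ll\nu\}$. Define $\chi(\nu)\in2^{\mathbb N}$ by setting bit $i$ to $1$ exactly when $\nu\in O_i$.

We use three standard facts [Abramsky and Jung 1994, §§2.2–2.3].

* **(B1)** The $O_i$ form a base of the Scott topology.
* **(B2)** If $b\in B$ and $b\ll\nu$, then some chain in $B$ starts at $b$, consists of elements way below $\nu$, and has supremum $\nu$.
* **(B3)** The map $\nu\mapsto\{b\in B:b\ll\nu\}$ is a bijection onto the nonempty, $\ll$-directed, $\ll$-downward closed subsets of $B$.

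The conditions in (B3) quantify only over $B$. So $\chi$ is a Borel isomorphism onto a Borel subset of $2^{\mathbb N}$, and $\mathbb A$ is standard Borel. Since each $O_i$ is Scott-open, every chain satisfies
$$\chi(\nu_n)\to\chi(\sup\bar\nu)\quad\text{bitwise}.\tag{3}$$

We also use the following from Kechris [1995, §§14, 25]. Analytic sets are closed under countable unions, countable intersections and Borel images. A set that is analytic and coanalytic is Borel (Suslin's theorem). For every analytic $Z\subseteq2^{\mathbb N}$ there is a prefix-closed set $T$ of pairs of finite sequences of equal length with
$$z\in Z\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \forall k.\ (z|k,\alpha|k)\in T.$$
Here $z|k$ is the prefix of length $k$.

### B.2 Descents for Analytic Sets

The *Kleene–Brouwer order* on $\mathbb N^{<\mathbb N}$ puts $s<s'$ if $s$ properly extends $s'$, or if $s$ is smaller at the first position where the two differ. Order $W=\mathbb N^{<\mathbb N}\times\mathbb N$ lexicographically, using this order on the first component. Then $W$ is a countable linear order with no greatest element.

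**Lemma B.1.** *For analytic $Q\subseteq\mathbb A$ there are sets $S_Q(\nu)\subseteq W$ such that a chain $\bar\nu$ has its supremum in $Q$ if and only if there is a strictly decreasing sequence $\ell_n\in S_Q(\nu_n)$. For each $\ell$, the set $\{\nu:\ell\in S_Q(\nu)\}$ is Borel.*

*Proof.* Take $T$ as above for $\chi(Q)$, and put
$$S_Q(\nu)=\{(s,d):(\chi(\nu)|k,\,s)\in T,\text{ where $k$ is the length of } s\}.$$
Membership of a given $\ell$ depends on finitely many bits of $\chi(\nu)$, which gives the last claim. Let $z=\chi(\sup\bar\nu)$.

Suppose that $\sup\bar\nu\in Q$, with witness $\alpha$. By (3), choose $0=n_0<n_1<\cdots$ with $\chi(\nu_n)|k=z|k$ for all $n\ge n_k$. For $n_k\le n<n_{k+1}$, put $\ell_n=(\alpha|k,\ n_{k+1}-n)$. This sequence is as required.

Conversely, let $(s_n,d_n)\in S_Q(\nu_n)$ decrease strictly. Then $(s_n)$ is nonincreasing. It is not eventually constant, because the $d_n$ cannot decrease forever.

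Suppose that a sequence $u$ of length $k$ is a prefix of almost all $s_n$. Since $u$ is the greatest of its extensions, almost all $s_n$ extend it properly. Their next entries are nonincreasing, hence eventually constant. Starting from the empty sequence, we obtain an $\alpha$ such that each $\alpha|k$ is a prefix of almost all $s_n$.

For each $k$ and all large $n$, prefix closure and (3) now give $(z|k,\alpha|k)=(\chi(\nu_n)|k,\alpha|k)\in T$. So $z\in\chi(Q)$, and $\sup\bar\nu\in Q$ by injectivity. ∎

Every countable linear order embeds in $\mathbb Q\cap(0,1)$. Applying such an embedding to $S_Q$ gives a checkpoint map $M_Q$ that recognizes $Q$.

### B.3 Proof of Sufficiency in Theorem 5.2

In both parts, (a) ⇒ (b) follows from Theorem 4.4. Under (A), each set $Q_c=\{F\le c\}=\bigcap_{n\ge1}\{F<c+1/n\}$ is analytic.

**Part 2, (c) ⇒ (a).** Take the pairs $(M_{Q_c},o^c)$ for rational $c\ge0$. On a chain with supremum $\nu$, their infimum is $\inf\{c\in\mathbb Q_{\ge0}:F(\nu)\le c\}=F(\nu)$.

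**Part 1, (c) ⇒ (a).** We stack the sets $S_{Q_\gamma}$ for countably many levels $\gamma$ into one order. The levels must be restricted so that a descent through infinitely many of them is still sound.

For $E\subseteq\{0,\dots,k-1\}$, let $N_E=\bigcap_{i\in E}O_i$, with $N_\emptyset=\mathbb A$. A *cell* is a triple $(k,E,m)$, with $m$ an integer and $0\le m<k2^k$, such that the set
$$F(N_E)\cap[m2^{-k},(m+1)2^{-k}]$$
is nonempty. Its *level* is the supremum of this set. There are finitely many cells for each $k$.

The cell is *available at $\nu$* if $\{i<k:\nu\in O_i\}\subseteq E$. Let $\Gamma$ be the countable set of all levels, and let $\Gamma(\nu)$ be the set of levels of cells available at $\nu$. Since the $O_i$ are upward closed, $\nu'\le\nu$ implies $\Gamma(\nu)\subseteq\Gamma(\nu')$.

*Claim 1. If $F(\nu)<\infty$ and $\varepsilon>0$, then $\Gamma(\nu)$ meets $[F(\nu),F(\nu)+\varepsilon]$.*

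Take $k>F(\nu)$ with $2^{-k}\le\varepsilon$. Put $E=\{i<k:\nu\in O_i\}$ and $m=\lfloor2^kF(\nu)\rfloor$. Since $\nu\in N_E$, this is an available cell, and its level lies in the required interval.

*Claim 2. Let $\bar\nu$ have supremum $\nu$, let $n_0<n_1<\cdots$, and let $\gamma_j\in\Gamma(\nu_{n_j})$ decrease strictly. Then $F(\nu)\le\gamma_0$.*

Choose a cell $(k_j,E_j,m_j)$ of level $\gamma_j$ that is available at $\nu_{n_j}$. These cells are distinct, so $k_j\to\infty$. By the definition of levels, there are $\pi_j\in N_{E_j}$ with
$$\gamma_{j+1}<F(\pi_j)\le\gamma_j .$$
Thus $F(\pi_j)$ decreases strictly. If $\nu\in O_i$, then for large $j$ we have $\nu_{n_j}\in O_i$ and $i<k_j$. Hence $i\in E_j$ and $\pi_j\in O_i$. By (B1), $\pi_j\to\nu$. Condition (D) gives $F(\nu)\le F(\pi_0)\le\gamma_0$.

Now let $\iota$ embed the lexicographic product $\Gamma\times W$ in $\mathbb Q\cap(0,1)$, and put
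$$M(\nu)=\{\iota(\gamma,\ell):\gamma\in\Gamma(\nu),\ \ell\in S_{Q_\gamma}(\nu)\},$$
$$o(x)=\inf\{\gamma\in\Gamma:\iota(\gamma,\ell)>x\text{ for some }\ell\in W\}.$$
A number exceeds the infimum of a set exactly when it exceeds some member, so $o$ preserves infima. Fix a chain $\bar\nu$ with supremum $\nu$, and let $v=\mathrm{val}_M(\bar\nu)$. We show that $o(v)=F(\nu)$.

In a descent $\iota(\gamma_n,\ell_n)$, the levels are nonincreasing. If they are eventually constant, Lemma B.1 applied to a tail of the chain gives $F(\nu)\le\gamma_0$. Otherwise Claim 2 gives the same bound. If $\iota(\gamma,\ell)>v$, then some descent starts below $\iota(\gamma,\ell)$, so $F(\nu)\le\gamma$. Hence $F(\nu)\le o(v)$.

For the converse, assume $F(\nu)<\infty$ and take $\gamma$ from Claim 1. Then $\gamma\in\Gamma(\nu_n)$ for all $n$, and $\nu\in Q_\gamma$. Lemma B.1 gives a descent $\iota(\gamma,\ell_n)$. Any $\ell>\ell_0$ has $\iota(\gamma,\ell)>v$, so $o(v)\le\gamma\le F(\nu)+\varepsilon$. Let $\varepsilon\to0$. ∎

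### B.4 Realizing Chains by Loops

Let $F$ ignore $t$. Let $\mathcal C$ be the set of chains $\bar b$ in $B$ with $b_0=\mathbb 0$. It is closed in $B^{\mathbb N}$, where $B$ is discrete.

**Lemma B.2.** *For each $\bar b\in\mathcal C$ there is a loop $\mathtt{while}(t>0)\{C_{\bar b}\}$ in $\mathsf{wReg}$ and an input such that the outcome is $(\sup\bar b)[t\leftarrow0]$, and the $n$-th configuration $s_n$ depends only on $b_0,\dots,b_n$.*

*Proof.* The order is the natural one, so for each pair $b\le b'$ in $B$ we can fix $\delta(b,b')\in\mathbb A$ with $b\oplus\delta(b,b')=b'$. Put $d_0=\mathbb 0$ and $d_{n+1}=\delta(b_n,b_{n+1})[t\leftarrow0]$. Then $d_0\oplus\dots\oplus d_n=b_n[t\leftarrow0]$.

Let $\rho_n$ be the state with $t=n+1$ and all other variables $0$. Put $u_n=\mathbb 1$ for a total semiring and $u_n=1-|b_n|$ for $\mathsf{Prob}$. Define
$$\mu_n=d_n\oplus u_n\odot\mathbf 1_{\rho_n}.$$
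Choose $\kappa_n$ with $u_n\odot\kappa_n=\mu_{n+1}$. In the total case, take $\kappa_n=\mu_{n+1}$. For $\mathsf{Prob}$ we have $|\mu_{n+1}|=u_n$, so $\kappa_n$ can be chosen with mass $1$.

We need a body that maps $\mathbf 1_{\rho_n}$ to $\kappa_n$. Enumerate $\Sigma$ as $\sigma_0,\sigma_1,\dots$, fix a pairing bijection, and write $\langle n,i\rangle$ for the current value of $t$. The body executes
$$t:=\langle t-1,0\rangle;\quad (t:=\langle n,i+1\rangle)^{\langle p,p'\rangle}.$$
It then sets every variable to its value in $\sigma_i$, assigning $t$ last.

In the total case, take $p=\mathbb 1$ and $p'=\kappa_n(\sigma_i)$. For $\mathsf{Prob}$, take $p'=\kappa_n(\sigma_i)/\sum_{j\ge i}\kappa_n(\sigma_j)$, reading $0/0$ as $1$, and $p=1-p'$. In both cases the inner loop exits at $i$ with weight $\kappa_n(\sigma_i)$.

The run of the outer loop from $\mu_0$ is therefore $(\mu_n)_n$. Its configurations are $s_n=(\mu_n,\ d_0\oplus\dots\oplus d_{n-1})$, and its exit chain is $(b_n[t\leftarrow0])_n$. Continuity of assignment gives the stated outcome. ∎

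These loops use the fact that weight expressions are arbitrary functions of the state.

### B.5 Proof of Necessity in Theorem 5.2, and of Corollary 5.3

Fix a term $(h,o)$. The guards in Lemma B.2 do not depend on $\bar b$. So evaluating $h$ at $s_n$ gives a monotone map $h_{b_0\dots b_n}:[0,\infty]\to[0,\infty]$ that depends only on this prefix. Let $x^{\bar b}$ be the least solution of
$$x_n=h_{b_0\dots b_n}(x_{n+1})\qquad(n\in\mathbb N).\tag{4}$$

Since $\bigcirc X(s_n)=X(s_{n+1})$, the transfinite iterates for the term, evaluated along $(s_n)$, are the iterates for (4). Hence the term has value $o(x_0^{\bar b})$. By Knaster–Tarski, $x^{\bar b}$ is also the least sequence $y$ with
$$h_{b_0\dots b_n}(y_{n+1})\le y_n\quad\text{for all }n.\tag{5}$$
Because $F$ ignores $t$, exactness of a family implies that $F(\sup\bar b)$ is the infimum of $o(x_0^{\bar b})$ over its terms.

**A countable exact family gives (A).** We have $F(\sup\bar b)<c$ exactly when, for some term, some $y\in[0,\infty]^{\mathbb N}$ satisfies (5) and $o(y_0)<c$. There are countably many terms and prefixes, and monotone functions of one real variable are Borel. So the pairs $(\bar b,y)$ with this property form a Borel subset of $\mathcal C\times[0,\infty]^{\mathbb N}$.

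The map $\bar b\mapsto\sup\bar b$ is Borel, since the preimage of each $O_i$ is open. It is onto $\mathbb A$ by (B2). Thus $\{F<c\}$ is a Borel image of a Borel set, and so is analytic.

**A finite exact family gives (D).** Let $\pi_j\to\pi$ with $F(\pi_j)$ strictly decreasing. It suffices to prove $F(\pi)\le F(\pi_0)$, since the argument applies to every tail.

By (B2), choose $\bar b\in\mathcal C$ with supremum $\pi$ and all $b_n\ll\pi$. By convergence, there are $j_0<j_1<\cdots$ with $b_n\ll\pi_{j_n}$. By (B2) again, there are chains $a^n\in\mathcal C$ that begin with $b_0,\dots,b_n$ and have supremum $\pi_{j_n}$.

Some term $(h,o)$ attains the minimum for infinitely many $a^n$. Pass to that subsequence and renumber. Each $a^n$ still begins with $b_0,\dots,b_n$, and
$$F(\pi_0)\ge o(x_0^{a^0})>o(x_0^{a^1})>\cdots.$$

Write $h_n=h_{b_0\dots b_n}$. For both $a=a^n$ and $a=a^{n+1}$, equation (4) gives
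$$o(x^a_0)=(o\circ h_0\circ\dots\circ h_n)(x^a_{n+1}).$$
The composite is monotone and $[0,\infty]$ is linearly ordered, so $x^{a^{n+1}}_{n+1}<x^{a^n}_{n+1}$. The diagonal sequence $y_n=x_n^{a^n}$ therefore satisfies
$$h_n(y_{n+1})\le h_n(x^{a^n}_{n+1})=y_n .$$
This is (5) for $\bar b$, so $x_0^{\bar b}\le y_0$. We conclude that
$$F(\pi)\le o(x_0^{\bar b})\le o(y_0)\le F(\pi_0).$$

This proves (b) ⇒ (c) in both parts of Theorem 5.2.

For Corollary 5.3, note that $[Q]$ satisfies (D) vacuously. It satisfies (A) exactly when $Q$ is coanalytic. The last claim of the corollary follows from Suslin's theorem. ∎

### B.6 Proof of Theorem 5.4

Let $\Delta=\{2^{-a}-2^{-b}:a,b\in\mathbb N\cup\{\infty\}\}$. This set is countable, compact and symmetric. We first find numbers $\theta_i\ge0$, with $\sum_i\theta_i\le1$, such that
$$\sum_i\theta_id_i=0\ \text{ with all }d_i\in\Delta\quad\text{implies that all }d_i=0.\tag{6}$$

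Choose the $\theta_i$ independently and uniformly from $[0,2^{-(i+1)^2}]$. Consider the compact sets $Z_i=\{\sum_{j>i}\theta_jd_j:d_j\in\Delta\}$.

Fix $m>i$. Dropping the terms with $j\ge m$ changes such a sum by at most $2^{-m^2}$. So does replacing all exponents $a,b>m^2$ by $\infty$ in the remaining terms. Hence $Z_i$ is covered by $(m^2+2)^{2m}$ intervals of length $4\cdot2^{-m^2}$. Letting $m\to\infty$ shows that $Z_i$ is a null set.

For $d\in\Delta\setminus\{0\}$, the event $\theta_id\in Z_i$ is closed, and $Z_i$ does not depend on $\theta_i$. By Fubini's theorem, the event has probability $0$. Choose $(\theta_i)$ outside these countably many events. If (6) failed, the first nonzero $d_i$ would satisfy $\theta_id_i\in Z_i$, a contradiction.

Put $G(\nu)=\sum_{i:\,\nu\in O_i}\theta_i$. Take the two terms with identity read-outs and
$$h^1=\tfrac12G(\nu\oplus\mu\odot e')+\tfrac12x,\qquad h^2=\tfrac12\big(1-G(\nu\oplus\mu\odot e')\big)+\tfrac12x .$$
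Given a loop with exit chain $\bar\nu$, let $\tau_i$ be the first $n$ with $\nu_n\in O_i$, or $\infty$ if there is none. By Kleene iteration, the two values are
$$v_1=\sum_n2^{-n-1}G(\nu_n)=\sum_i\theta_i2^{-\tau_i},\qquad v_2=1-v_1 .$$
By (6), $v_1$ determines every $\tau_i$. Since $\sup\bar\nu\in O_i$ exactly when $\tau_i<\infty$, it determines $\sup\bar\nu$.

Define $o_F(v_1,v_2)$ to be $0$ if $v_1+v_2<1$ and $\infty$ if $v_1+v_2>1$. On the line $v_1+v_2=1$, let it be $F$ of the quantity determined by $v_1$, or $0$ if $v_1$ arises from no chain. Distinct points of this line are incomparable, so $o_F$ is monotone. ∎

### B.7 Proof of Theorem 5.5

By Theorem 4.4, it suffices to show
$$\inf_{\mu\Rightarrow_C\nu}\mathbb E[f](\nu)=\mathbb E[\mathsf{dwp}[C](f)](\mu).$$
We use induction on $C$. Assignment, weighting and sequencing are immediate. For $\Box$, the two outcomes are chosen independently, so the infima add.

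For $\mathtt{pick}$, each splitting gives at least $\mathbb E[\inf_\alpha f[x/\alpha]](\mu)$. Sending each state to an $\varepsilon$-optimal $\alpha$ comes within $\varepsilon$ of this bound.

For a loop $L$, let $g=\mathsf{dwp}[L](f)$. By monotone convergence, a run has value $R=\sum_n\mathbb E[e'f](\mu_n)$.

*Lower bound.* Let $g_\xi$ be the transfinite iterates defining $g$. We show that $R\ge\mathbb E[g_\xi](\mu_0)$ for all runs from all inputs. The case $\xi=0$ is trivial, and limit cases hold because expectation preserves directed suprema. At a successor, apply the claim to the tail of the run, and then use the induction hypothesis for the body:
$$R\ge\mathbb E[e'f](\mu_0)+\mathbb E[g_\xi](\mu_1)\ge\mathbb E\big[e'f+e\cdot\mathsf{dwp}[C](g_\xi)\big](\mu_0)=\mathbb E[g_{\xi+1}](\mu_0).$$

*Upper bound.* Assume $\mathbb E[g](\mu_0)<\infty$, and let $\varepsilon>0$. By the induction hypothesis and the fixed-point equation for $g$, we can choose a run step by step so that
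$$\mathbb E[e'f](\mu_n)+\mathbb E[g](\mu_{n+1})\le\mathbb E[g](\mu_n)+\varepsilon2^{-n-1}.$$
Summing gives $R\le\mathbb E[g](\mu_0)+\varepsilon$. ∎

## C Proofs of Section 6

**Proof of Corollary 6.1.** If $\Phi_{M_i}(I)\le I$, then $\mathrm{lfp}\,\Phi_{M_i}\le I$, and soundness follows because $o_i$ is monotone. For completeness, choose an index $i$ whose value is below $c$ and take $I=\mathrm{lfp}\,\Phi_{M_i}$. ∎

**Proof of Theorem 6.2.** Let $(\mu_n)$ be the run from $\mu$, with exit chain $(\nu_n)$. Put $m_n=\mathsf{sp}[C']^n(\mu)$. Induction on $n$ gives
$$m_n\odot[\varphi]=\mu_n\odot[\varphi],\qquad m_n\odot[\neg\varphi]=\nu_n .$$

Suppose that conditions 1–3 hold and that $\mu\in P$. Conditions 1 and 3 give $q_0>q_1>\cdots$ with $m_n\in I_{q_n}$. By condition 2, this sequence is a descent along $\bar\nu$. Hence $\sup\bar\nu\in Q$.

Conversely, suppose that the triple holds. Let $I_q$ consist of the inputs whose exit chain has a descent starting at $q$. Condition 1 holds because $M$ recognizes $Q$, and condition 2 holds by definition. Condition 3 holds because the exit chain from $\mathsf{sp}[C'](\mu)$ is the tail of the exit chain from $\mu$.

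Finally, for analytic $Q$ take the map $M_Q$ from Appendix B.2. Each map $\mu\mapsto\nu_n$ is Scott-continuous, hence Borel. Each set $\{\nu:q\in M_Q(\nu)\}$ is Borel by Lemma B.1. So $I_q$ is the projection of a Borel subset of $\mathbb A\times\mathbb Q^{\mathbb N}$, and is analytic. ∎
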